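\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathsf{KL}}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\CV}{\mathsf{CV}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Ps}{P^*_\lambda}
\newcommand{\Pn}{P_{n,\lambda}}

\begin{document}
\title{A Short Proof of the Soft Best-of-$n$ Guarantee for Model Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Soft Best-of-$n$ sampling aligns a language model at inference time by generating $n$ responses and choosing one through a softmax of their rewards. Mayrink Verdun, Oesterling, Lakkaraju, and Calmon proved that the KL-divergence between the optimal tilted distribution and the output distribution is at most $\log(1+\CV^2/n)$, where $\CV$ is the coefficient of variation of the exponentiated reward. Existing arguments rely on a formula for the output distribution or on an auxiliary conditioned sampler.

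We give a proof that needs neither. Multiplying by the average weight of the responses cancels the softmax denominator, and the bound is then the expectation of one pointwise inequality. The same cancellation gives the accompanying reward guarantee. We also show that, for a fixed model, nonconstant reward, and temperature, the divergence has order $1/n^2$, which corrects a converse stated with the original bound.
\end{abstract}

\section{Introduction}

A language model answers a prompt by drawing from a distribution $P$ on a finite set $\calX$ of responses. \emph{Alignment} asks for a nearby distribution that scores better under a reward $r:\calX\to\mathbb{R}$. When nearness is measured in KL-divergence, the best trade-offs are attained by the tilted distributions \cite{csiszar}
\begin{equation}\label{eq:tilt}
\Ps(x)=\frac{P(x)e^{r(x)/\lambda}}{\E_P[e^{r(X)/\lambda}]},\qquad \lambda>0.
\end{equation}

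The denominator in \eqref{eq:tilt} is a sum over all responses, so practical methods work with a few generated candidates. Best-of-$n$ sampling \cite{stiennon} keeps the candidate with the largest reward. Mayrink Verdun et al.\ \cite{sbon} proposed \emph{Soft Best-of-$n$} sampling, which replaces the maximum by a softmax at temperature $\lambda$. Their main theorem \cite[Thm.~1]{sbon} bounds the divergence between $\Ps$ and the output distribution $\Pn$, for every $n$ and with explicit constants.

The obstacle to such a bound is the random denominator of the softmax, which makes $\Pn$ awkward to compute. In this paper we cancel that denominator, and so never have to estimate it. Our contributions are:
\begin{itemize}
\item We prove the main theorem of \cite{sbon}, with the same hypotheses and constants, without computing or bounding the probabilities $\Pn(x)$ (Theorem~\ref{thm:main}).
\item We recover the reward guarantee of \cite{sbon} from the same cancellation (Theorem~\ref{thm:reward}).
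\item We show that the converse stated in \cite{sbon} fails, and replace it by the exact rate (Theorem~\ref{thm:rate}).
\end{itemize}

\noindent\textbf{Prior Results.} Soft Best-of-$n$ is an instance of sampling importance resampling \cite{rubin}, and we know of two routes to its KL bound. The first uses symmetry to write $\Pn(x)$ as an expected reciprocal, bounds this below by Jensen's inequality, substitutes the result into the divergence, and applies Jensen's inequality again. This is the proof in \cite{sbon}. Huggins and Roy \cite[Thm.~4.2, Sec.~5]{huggins} had taken the same route for sequential Monte Carlo. The second compares the sampler, on an extended space, with a version conditioned to contain a prescribed candidate \cite{andrieu,cusumano}. The closest result to our argument is of this kind: Lew et al.\ \cite[Thms.~1 and~3]{lew} decompose the relative variance of a sampler's weight into a $\chi^2$-divergence and a nonnegative remainder. Specializing their result to resampling and using $\KL\le\log(1+\chi^2)$ also gives the bound. Later work on Soft Best-of-$n$ treats the divergence from $P$ \cite{aminian,phan} or changes the selection rule \cite{expbon}. Both \cite{phan} and \cite{expbon} quote the $O(1/n)$ rate of \cite{sbon}.

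Our ingredients are classical. Lemma~\ref{lem:cancel} is the fact that resampling preserves \emph{proper weighting} \cite{liu,nested}. We use $\log t\le t-1$ as in the textbook proof of Gibbs' inequality. The estimate for bounded rewards is a form of Kantorovich's inequality, which we prove by the usual centering at a geometric mean (cf.\ \cite{ptak}). What we add is the short derivation of the theorem from these ingredients. None of the cited results is assumed below.

\section{Preliminaries}

Logarithms are natural. We delete from $\calX$ all symbols with $P(x)=0$, since neither $\Ps$ nor the sampler produces them. For a positive random variable $V$, we write $\CV(V)^2\triangleq\Var(V)/\E[V]^2$.

\begin{defn}[\cite{sbon}]\label{def:sbon}
\emph{Soft Best-of-$n$ sampling} with $n\ge1$ candidates and temperature $\lambda>0$ proceeds as follows:
\begin{enumerate}
\item Generate independent candidates $X_1,\dots,X_n\sim P$;
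\item Given the candidates, choose the index $Z=i$ with probability proportional to $e^{r(X_i)/\lambda}$;
\item Output $Y=X_Z$.
\end{enumerate}
We write $\Pn$ for the law of $Y$. It has full support, because all candidates may equal any given symbol.
\end{defn}

Define the weight of a symbol and the average weight of the candidates by
\[
w(x)\triangleq\frac{\Ps(x)}{P(x)}=\frac{e^{r(x)/\lambda}}{\E_P[e^{r(X)/\lambda}]},\qquad
S\triangleq\frac1n\sum_{i=1}^n w(X_i).
\]
The $w(X_i)$ are independent, with mean $1$ and variance $\CV(e^{r(X)/\lambda})^2$, where $X\sim P$. Hence
\begin{equation}\label{eq:moments}
\E[S]=1,\qquad B\triangleq\E[S^2]=1+\frac1n\CV\big(e^{r(X)/\lambda}\big)^2.
\end{equation}

\section{Guarantees for Soft Best-of-$n$ Sampling}

This section proves the KL and reward guarantees. Both rest on the observation that the output, once weighted by $S$, follows the tilted distribution exactly.

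\begin{lem}\label{lem:cancel}
For every $f:\calX\to\mathbb{R}$, we have $\E[Sf(Y)]=\E_{\Ps}[f]$.
\end{lem}
\begin{proof}
Given the candidates, $Z=i$ has probability $w(X_i)/(nS)$. Therefore
\[
\E[Sf(Y)]=\E\Big[\frac1n\sum_{i=1}^n w(X_i)f(X_i)\Big]=\E_{\Ps}[f].\qedhere
\]
\end{proof}

\begin{thm}[{\cite[Thm.~1]{sbon}}]\label{thm:main}
For all $\lambda>0$ and $n\ge1$,
\begin{equation}\label{eq:main}
\KL(\Ps\|\Pn)\le\log\Big(1+\frac1n\CV\big(e^{r(X)/\lambda}\big)^2\Big),
\end{equation}
which is $O(1/n)$. If $r$ takes values in $[0,1]$, then also
\begin{equation}\label{eq:sinh}
\KL(\Ps\|\Pn)\le\frac1n\sinh^2\Big(\frac1{2\lambda}\Big).
\end{equation}
\end{thm}

\begin{proof}
Let $L\triangleq\Ps(Y)/\Pn(Y)$, which has mean $1$ because $Y\sim\Pn$. Since $\log t\le t-1$,
\begin{equation}\label{eq:pointwise}
S\log\frac LB=S\log\frac LS+S\log\frac SB\le L+\frac{S^2}{B}-2S.
\end{equation}
Take expectations. By Lemma~\ref{lem:cancel}, the left side gives $\KL(\Ps\|\Pn)-\log B$. By \eqref{eq:moments}, the right side gives $1+1-2=0$. This proves \eqref{eq:main}.

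If $0\le r\le1$, then $\log w$ lies in an interval of half-length $a=1/(2\lambda)$. Call its midpoint $\log g$, so that $w/g+g/w\le2\cosh a$. Multiplying by $gw$ and averaging under $P$ gives
\begin{equation}\label{eq:cosh}
\E_P[w^2]\le2g\cosh a-g^2\le\cosh^2a.
\end{equation}
Thus $\CV(e^{r(X)/\lambda})^2=\E_P[w^2]-1\le\sinh^2a$, and \eqref{eq:sinh} follows from \eqref{eq:main} and $\log B\le B-1$.
\end{proof}

It is worth recording what has been removed. The proof in \cite{sbon} needs the closed form of $\Pn$, a lower bound on it, and a further use of Jensen's inequality. Here concavity enters only through \eqref{eq:pointwise}, and the unknown likelihood ratio drops out because its mean is $1$. There is no symmetry argument, conditioned sampler, data processing inequality, or intermediate divergence. For bounded rewards, completing the square in \eqref{eq:cosh} replaces the Bhatia--Davis inequality \cite{bhatia} and the maximization of a rational function.

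\begin{remark}
Independence was used only to evaluate $B$. The same proof gives $\KL(\Ps\|\Pn)\le\log\E[S^2]$ for arbitrarily dependent candidates whose marginal distributions average to $P$.
\end{remark}

The closed form of $\Pn$ is not needed for the expected reward either. The choice $f=r/\lambda$ in the next result is \cite[Thm.~3]{sbon}.

\begin{thm}\label{thm:reward}
Suppose $0\le r\le1$, and put $M\triangleq e^{1/\lambda}/\E_P[e^{r(X)/\lambda}]-1$. For every $f:\calX\to[0,\infty)$,
\begin{equation}\label{eq:reward}
\E_{\Ps}[f]-\E_{\Pn}[f]\le\frac{M}{M+n}\,\E_{\Ps}[f].
\end{equation}
\end{thm}
\begin{proof}
Let $F=\E_{\Ps}[f]$ and $k=1+M/n$. Since $w\le M+1$, we have $\E[S\mid X_i]=(w(X_i)+n-1)/n\le k$. Cancelling one factor of $S$ as in Lemma~\ref{lem:cancel},
\[
\E[S^2f(Y)]=\frac1n\sum_{i=1}^n\E[S\,w(X_i)f(X_i)]\le kF.
\]
Consequently,
\[
0\le\E[(S-k)^2f(Y)]\le kF-2kF+k^2\,\E[f(Y)].
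\]
So $\E[f(Y)]\ge F/k$, which is \eqref{eq:reward}.
\end{proof}

\section{The Exact Rate of Convergence}

We turn to the sharpness of Theorem~\ref{thm:main}, whose proof does not depend on this section. The converse in \cite[Thm.~2]{sbon} asserts that the total variation distance between $\Ps$ and $\Pn$ is at least $C'/\sqrt{n-1}$, and an $\Omega(1/n)$ bound on the divergence is deduced from it. This cannot hold with $C'>0$ independent of $n$: taking $f$ to be an indicator in \eqref{eq:reward} gives $\TV(\Ps,\Pn)\le M/(M+n)$.

Errors of order $1/n$ for the resampled distribution are known in the Monte Carlo literature, both pointwise \cite{skare} and in total variation \cite{huggins}. The divergence is quadratic in the pointwise error, and the next theorem makes the resulting constants explicit.

\begin{thm}\label{thm:rate}
Suppose $0\le r\le1$. For all $\lambda>0$ and $n\ge1$,
\begin{equation}\label{eq:fast}
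\KL(\Ps\|\Pn)\le\frac{\sinh^2(1/(2\lambda))}{n\big(1+(n-1)e^{-1/\lambda}\big)}.
\end{equation}
For fixed $P$, $r$, and $\lambda$,
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}n^2\KL(\Ps\|\Pn)=\tfrac12\Var_{\Ps}(w),
\end{equation}
and the limit is positive unless $r$ is constant.
\end{thm}
\begin{proof}
Write $c=e^{1/\lambda}$, $v(x)=e^{r(x)/\lambda}\in[1,c]$, $\mu=\E_P[v]$, and $T=\sum_{i=2}^n v(X_i)\ge n-1$. For this finer result we do compute $\Pn$, as in \cite[Lemma~1]{sbon}. By symmetry,
\[
\Pn(x)=n\Pr(X_1=x,Z=1)=nP(x)\,\E\Big[\frac{v(x)}{v(x)+T}\Big],
\]
and hence
\begin{equation}\label{eq:h}
h(x)\triangleq\frac{\Pn(x)}{\Ps(x)}=\E\Big[\frac{n\mu}{v(x)+T}\Big].
\end{equation}

Put $\kappa=1+(c-1)/n$. As $1+T\le v(x)+T\le\kappa(1+T)$, any two values of $h$ differ by a factor of at most $\kappa$. So $L=1/h(Y)$ has mean $1$, and $\log L$ lies in an interval of half-length $\frac12\log\kappa$. The computation \eqref{eq:cosh}, applied to $L$ with $a=\frac12\log\kappa$, gives
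\[
\E[L^2]-1\le\frac{(\kappa-1)^2}{4\kappa}=\frac{(c-1)^2}{4n(n+c-1)}.
\]
Now \eqref{eq:fast} follows from $\KL(\Ps\|\Pn)=\E[L\log L]\le\E[L^2]-1$ and $\sinh^2(1/(2\lambda))=(c-1)^2/(4c)$.

For the limit, \eqref{eq:h} gives
\begin{multline*}
n\big(h(x)-h(y)\big)\\
=\mu\big(v(y)-v(x)\big)\,\E\Big[\frac{n^2}{(v(x)+T)(v(y)+T)}\Big].
\end{multline*}
The fraction is at most $1$ and tends to $\mu^{-2}$ by the law of large numbers. By bounded convergence, the right side tends to $w(y)-w(x)$. Averaging over $y\sim\Ps$ and using $\E_{\Ps}[h]=1$, we get
\[
n\big(h(x)-1\big)\to\E_{\Ps}[w]-w(x).
\]
Finally, $\KL(\Ps\|\Pn)=\E_{\Ps}[h-1-\log h]$, and $t-1-\log t=\frac12(t-1)^2+O(|t-1|^3)$ near $t=1$. Since $\calX$ is finite, \eqref{eq:limit} follows.
\end{proof}

Theorem~\ref{thm:rate} covers the binary example offered in \cite[App.~D]{sbon} as attaining the rate $1/n$. The calculation there treats the variance term of a Taylor expansion as contributing $O(1/n^2)$ to $\Pn(x)$, whereas its contribution has order $1/n$.

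\section{Future Work}

The limit \eqref{eq:limit} holds the model and temperature fixed, while \eqref{eq:main} also applies when they vary with $n$. It would be useful to determine the largest divergence compatible with given values of $n$ and the coefficient of variation. Since the proof of \eqref{eq:main} allows dependent candidates, another direction is to design decoding schemes that lower $\E[S^2]$ by making the weights negatively correlated.

\end{document}
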